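# Buying Exactly the Required Precision: Truthful Lotteries for Eliciting Estimates with Unknown Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A centre that auctions a forecasting task at the second price, and pays the winner with a scaled scoring rule, buys more precision than it needs. We determine how much of this loss can be removed without changing the rule. We consider $N$ risk neutral agents with Gaussian estimates and private linear costs in $[L,H]$. The quadratic, spherical and logarithmic rules enter through an exponent $\kappa=2$, $4/3$ and $1$. We prove that a randomised mechanism can be truthful in dominant strategies and always obtain exactly the required precision if and only if $N\ge(H/L)^\kappa$. No deterministic mechanism can do so. For independent costs from a smooth regular distribution, we then find the least expected loss as $N$ grows, with sharp constants. It is of order $1/N$ for deterministic mechanisms and $1/N^2$ for randomised ones. It is of order $(\ln N)/N^2$ in the worst case when the lowest possible cost is unknown. It is zero for large $N$ under Bayesian incentive compatibility.

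## 1 INTRODUCTION

A buyer of forecasts often needs a stated precision and gains nothing from more. It cannot observe the work behind a forecast, so it must pay for accuracy. A payment steep enough to make an expensive forecaster meet the requirement leads a cheap one to exceed it, and the buyer pays for the excess.

With known costs this problem does not arise, since a strictly proper scoring rule can be scaled to induce a chosen precision [4, 9]. For unknown costs, Papakonstantinou, Rogers, Gerding and Jennings [12] give the task to the lowest bidder and scale the rule to the second lowest bid (see [13] for extensions). The winner then overshoots. They compare the resulting loss across three scoring rules and propose a search for better rules. They also warn that using the winner's own bid to correct the overshoot destroys incentive compatibility.

We ask whether the loss can be removed by changing *who wins* instead. The idea is that a chance of losing the task can deter an inflated bid as well as a flatter payment does. When there are many agents, occasionally giving the task to the runner-up is much cheaper than buying unwanted precision. For a fixed scoring rule and linear costs, we make the following contributions:

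- We show that exactly the required precision can be bought in dominant strategies if and only if $N\ge(H/L)^\kappa$. Our mechanism scales the rule to the winner's own bid and needs only the bounds $L$ and $H$.
- For independent costs from a smooth regular distribution with density $f$, we show that the mechanism of [12] is asymptotically the best deterministic one, with loss $\kappa/(f(L)N)$. Our lottery reduces this to $K/N^2$, where $K=2\kappa/(Lf(L)^2)$, and we prove that this is asymptotically optimal.
- We give a second lottery which, like [12], uses no information about the costs. Its loss is asymptotically at most $K(\ln N)/N^2$. Neither the logarithm nor the constant can be improved uniformly over nearby distributions.
- We determine when a Bayesian mechanism has no loss. Thus the equivalence of Bayesian and dominant strategy implementation in ordinary auctions [7] fails in this setting.

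Several lines of work are close to ours. Osband [11] studies forecasters with private costs, and [6, 8] study auctions of incentive contracts. Our Bayesian mechanism is in that tradition. Braverman and Oshri [1] auction scoring rule contracts, and Hu, Wainwright and Bates [5] auction the supply of data. Both use second price rules for a buyer who values additional accuracy. Randomisation is known to be potentially useful when monotonicity constraints bind [15]. Chakraborty, Khalil and Lawarree [3] show that inefficient allocation can be optimal in procurement with moral hazard. To our knowledge, none of this work gives the threshold or the rates above.

Section 2 states the problem, and section 3 characterises incentive compatibility. Section 4 presents the mechanisms and proves their properties. Section 5 evaluates them in the scenario of [12], and section 6 concludes.

## 2 THE EXCESS PRECISION PROBLEM

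There are $N\ge2$ risk neutral agents. The selected agent privately chooses a precision $\theta>0$, obtains a Gaussian belief of variance $1/\theta$, and makes a report. The outcome is observed later. Agent $i$ incurs cost $c_i\theta$, where $c_i\in[L,H]$ is private and $0<L<H$. We write $c_{(1)}\le\dots\le c_{(N)}$ for the ordered costs, breaking ties by index. The required precision is normalised to 1.

We fix a strictly proper scoring rule $S$. Under the *contract* $(\alpha,\beta)$, with $\alpha>0$, the agent receives $\alpha S+\beta$, and so reports its belief truthfully. A *mechanism* maps bids, possibly at random, to a selected agent, its contract, and fixed transfers to the others. We assume that all maps are measurable and all expectations finite. A mechanism is *valid* if:

1. Whatever the other bids, bidding truthfully maximises an agent's expected utility, given that it may choose any precision after any bid.
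2. This expected utility is nonnegative.
3. Under truthful bids, the selected agent chooses $\theta\ge1$.

Expectations are over the lottery and the outcome. As in [12], a realised payment may be negative. A valid mechanism is *exact* if $\theta=1$ always, and *deterministic* if the bids determine who is selected.

When discussing expected payments, we draw costs independently from a distribution $F$ on $[L,H]$. We assume that $F$ is *smooth and regular*: its density $f$ is positive and continuously differentiable, and $F/f$ is nondecreasing. We put
$$f_0=f(L),\qquad \varphi(c)=c+F(c)/f(c).$$

If precision were verifiable, a second price auction would cost $\mathbb E\,c_{(2)}$. The *loss* of a mechanism is its expected total payment minus $\mathbb E\,c_{(2)}$. This is the gap that [12] seeks to minimise.

## 3 SCALED SCORING RULES

The quadratic, spherical and logarithmic rules have expected scores $\frac12\sqrt{\theta/\pi}$, $(\theta/4\pi)^{1/4}$ and $\frac12\ln(\theta/2\pi)-\frac12$. After an affine normalisation of $S$, each expected score $\sigma$ satisfies
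$$\sigma(1)=0,\qquad \sigma'(\theta)=\theta^{-1/\kappa},\tag{1}$$
with $\kappa=2$, $4/3$ and $1$ respectively. We assume only (1), for some $\kappa>0$. An agent with cost $c$ then chooses $\theta=(\alpha/c)^\kappa$.

The *second price mechanism* of [12] sets $\alpha=\beta=c_{(2)}$, and so obtains precision $(c_{(2)}/c_{(1)})^\kappa$.

### 3.1 Incentive Compatibility

Let $x_i$ be the expected precision supplied by agent $i$ at a truthful profile, counting zero when it is not selected. The next two lemmas adapt Myerson's analysis [10]. The difference is that $c_i^\kappa x_i$, rather than just $x_i$, must be monotone.

**Lemma 1.** *(a) In a valid mechanism,*
$$\sum_i x_i\ge1,\qquad c_i^\kappa x_i\ \text{ is nonincreasing in }c_i.\tag{2}$$
*With the other bids fixed, agent $i$'s utility is $U_i(c)=U_i(H)+\int_c^Hx_i(t)\,dt$.*

*(b) Any bounded nonnegative functions $x_i$ satisfying (2) arise from the following valid mechanism, in which $U_i(H)=0$. Put $X=\sum_jx_j$ and select $i$ with probability $x_i/X$. Pay the others nothing, and give $i$ the contract*
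$$\alpha=c_iX^{1/\kappa},\qquad \beta=c_iX-\alpha\sigma(X)+\frac X{x_i}\int_{c_i}^Hx_i(t)\,dt.\tag{3}$$

*Proof.* Fix the other bids and drop the index $i$. At bid $\hat c$, let
$$y(\hat c)=\mathbb E[\alpha^\kappa\mathbf 1\{i\text{ selected}\}]=\hat c^\kappa x(\hat c).$$
The derivative of $\max_\theta(\alpha\sigma(\theta)-c\theta)$ in $c$ is $-(\alpha/c)^\kappa$. Hence an agent with cost $c$ who bids $\hat c$ and then acts optimally obtains $U(\hat c)+y(\hat c)\int_c^{\hat c}t^{-\kappa}dt$. Truthfulness is therefore equivalent to
$$y(\hat c)\int_c^{\hat c}t^{-\kappa}dt\ \le\ U(c)-U(\hat c)\ \le\ y(c)\int_c^{\hat c}t^{-\kappa}dt\qquad\text{for all }c<\hat c.\tag{4}$$
These inequalities force $y$ to be nonincreasing. Summing them over fine partitions gives $U(c)-U(\hat c)=\int_c^{\hat c}x$. Conversely, these two properties imply (4). Since $\theta\ge1$ gives $\sum_ix_i\ge1$, part (a) follows.

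Under (3), the selected agent chooses $\theta=X\ge1$. Its expected supply is $x_i$ and its expected utility is $\int_{c_i}^Hx_i\ge0$. The utility formula also holds when $x_i=0$, because the integral then vanishes by (2). Thus (4) holds. ∎

### 3.2 Expected Payment

**Lemma 2.** *The loss of a valid mechanism is at least*
$$\mathbb E\Big[\sum_i\varphi(c_i)x_i-\varphi(c_{(1)})\Big],\tag{5}$$
*with equality for the mechanisms of lemma 1(b).*

*Proof.* Agent $i$'s expected payment is $c_ix_i+U_i$. Exchanging the order of integration gives
$$\mathbb E\int_{c_i}^Hx_i(t)\,dt=\mathbb E[x_iF(c_i)/f(c_i)].$$
So the total payment has expectation $\mathbb E\sum_i(\varphi(c_i)x_i+U_i(H))$, where $U_i(H)\ge0$. The same calculation for an ordinary second price auction gives $\mathbb E\,c_{(2)}=\mathbb E\,\varphi(c_{(1)})$. ∎

## 4 LOTTERY MECHANISMS FOR UNKNOWN COSTS

Our first mechanism, the *cascade*, passes the task down the list of bidders. Put $\rho=(H/L)^\kappa$ and suppose that $N\ge\rho$. Give agent $i$ the weight $w_i=(H/c_i)^\kappa\in[1,\rho]$, and let $A_n=\min(\rho,n)$.

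**1. First Stage.** Start with all the agents. When $n$ remain, proceed as follows.

- If $n=1$, select the remaining agent. Otherwise, let $u\ge v$ be the two largest remaining weights.
- If $v\le n-1$, select the first agent with probability $u/A_n$. If it is not selected, remove it and repeat.
- If $v>n-1$, select the first agent with probability $u/(2v)$, and otherwise select the second.

**2. Second Stage.** Let $x_i$ be the overall probability of selecting $i$, and use contract (3). Since $X=1$, the scale $\alpha$ is the selected agent's own bid.

The procedure is well defined. Whenever $n$ agents remain, their weights are at most $A_n$, and in the last case $u\le n\le2(n-1)<2v$. While $n\ge\rho+1$, the cheapest remaining agent is simply accepted with probability $(L/c_i)^\kappa$.

Our second mechanism, the *top-two lottery*, requires $N\ge4$ and no knowledge of the costs. It lowers the second price scale by an amount estimated from the losing bids. With $m=\lceil\sqrt N\rceil$, put
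$$s=\max\Big\{\frac12,\Big(\frac{c_{(2)}}{c_{(m+2)}}\Big)^{\kappa(\ln N)/m}\Big\},\qquad x_{(1)}=s\Big(\frac{c_{(2)}}{c_{(1)}}\Big)^\kappa,\qquad x_{(2)}=(1-x_{(1)})_+.$$
All other agents have $x_i=0$. Selection and payment follow lemma 1(b). The integrand in (3) vanishes beyond the second lowest of the other bids, so $H$ is not needed.

### 4.1 Economic Properties of the Mechanisms

We first show that both mechanisms are valid, and that the cascade uses as few agents as any exact mechanism can. No distribution of costs is involved.

**Theorem 1.** *An exact mechanism exists if and only if $N\ge(H/L)^\kappa$. In that case the cascade is one. No deterministic mechanism is exact.*

*Proof.* In an exact mechanism, $x_i$ is a selection probability. When everyone bids $H$, some agent has $x_i\ge1/N$. If that agent alone changes its bid to $L$, then (2) gives $x_i\ge\rho/N$. Hence $\rho\le N$. For a deterministic mechanism the same argument starts from $x_i=1$ and gives $\rho\le1$, which is false.

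Now let $N\ge\rho$. Consider the cascade on $n$ agents with weights in $[1,A_n]$, and put $z=x_i/w_i$. We prove by induction on $n$ that

> $z$ is nondecreasing in $w_i$, and $z\le1/A_n$.

Since $c_i^\kappa x_i=H^\kappa z$, the case $n=N$ gives (2), and lemma 1(b) finishes the proof.

For $n=1$ we have $w_i=z=A_1=1$. For $n\ge2$, fix the other weights, let $u$ be the largest of them, and write $w=w_i$. Let $\tilde z(w)$ be the corresponding ratio in the cascade on $n-1$ agents that remains after removing the first of the others.

*Case (1): $u\le n-1$.* When $i$ is first, $z=1/A_n$. For smaller $w$,
$$z=(1-u/A_n)\,\tilde z(w).$$
This is nondecreasing by induction. It is at most $1/A_n$, because $\tilde z\le1/A_{n-1}$ and $A_n-u\le A_n-1\le A_{n-1}$.

*Case (2): $u>n-1$.* When $i$ is first, $z=1/(2u)\le1/A_n$. When $i$ is second and $w>n-1$,
$$z=\frac1w-\frac u{2w^2}.\tag{6}$$
This expression has derivative $(u-w)/w^3\ge0$ and equals $1/(2u)$ at $w=u$.

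The remaining values of $w$ form an initial interval. If two of the other agents have weights above $n-1$, then $z=0$ there. Otherwise the interval is $[1,n-1]$, and on it $z=(1-u/A_n)\tilde z(w)$ is nondecreasing. Here $A_{n-1}=n-1$ and $A_n\le2(n-1)$, so
$$z\le\frac1{n-1}\Big(1-\frac u{2(n-1)}\Big).$$
The right side is (6) at $w=n-1$. Hence $z$ is nondecreasing throughout, with maximum at most $1/(2u)$. ∎

**Theorem 2.** *The top-two lottery is valid on every interval of positive costs.*

*Proof.* Clearly $\sum_ix_i\ge1$. Let the other bids be $d_1\le\dots\le d_{N-1}$, and increase agent $i$'s bid $c$.

While $i$ is first, $s$ does not depend on $c$. So $c^\kappa x_i=sd_1^\kappa$ is constant and at least $d_1^\kappa/2$.

While $i$ is second, $c^\kappa x_i=d_1^\kappa(r-sr^2)_+$, where $r=(c/d_1)^\kappa$. Both $r$ and $s$ are nondecreasing in $c$, since $c_{(m+2)}=d_{m+1}$ is fixed. On $r\ge1$ and $s\ge1/2$, the function $r-sr^2$ is nonincreasing in both variables and at most $1/2$.

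After that, $x_i=0$. Thus (2) holds. ∎

### 4.2 The Optimal Loss

We now find the least loss of deterministic, randomised, prior-independent and Bayesian mechanisms, in that order. Recall that $K=2\kappa/(Lf_0^2)$. Asymptotics are for $N\to\infty$ with $F$ and $\kappa$ fixed, and $C$ denotes positive constants depending only on these.

To model an unknown lowest cost, let $F_\ell$ be $F$ conditioned on $[\ell,H]$, with density $f_\ell$. In place of $\varphi$ it has
$$\varphi_\ell(c)=c+\frac{F(c)-F(\ell)}{f(c)},\qquad \varphi_\ell'=2-\frac{(F-F(\ell))f'}{f^2}.$$
Regularity of $F$ means $Ff'\le f^2$, so $\varphi_\ell'\ge1$ and $F_\ell$ is also regular. Moreover, $\varphi_\ell'(c)$ is uniformly bounded, and tends to 2 as $c\to L$ with $\ell\le c$.

We need two lemmas. The first says that each agent has a cost below which it overshoots, and above which it must sometimes be passed over.

**Lemma 3.** *In a valid mechanism, define the following functions of the other agents' bids:*
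$$a_i=\sup\big(\{L\}\cup\{c:x_i(c)\ge1\}\big),\qquad b_i=\min_{j\ne i}c_j.$$
*The loss under $F_\ell$ is at least*
$$\sum_i\mathbb E\int_\ell^{b_i}\Big[L\big((a_i/c)^\kappa-1\big)_++\big(\varphi_\ell(b_i)-\varphi_\ell(c)\big)\big(1-(a_i/c)^\kappa\big)_+\Big]f_\ell(c)\,dc.\tag{7}$$

*Proof.* Apply (2) to $c$ and to costs approaching $a_i$. This gives $x_i(c)\ge(a_i/c)^\kappa$ for $c<a_i$, and $x_i(c)\le(a_i/c)^\kappa$ for $c>a_i$.

When $i$ is cheapest, the other agents supply at least $(1-x_i)_+$ in total. So the integrand of (5) is at least
$$\varphi_\ell(c_i)(x_i-1)_++\big(\varphi_\ell(b_i)-\varphi_\ell(c_i)\big)(1-x_i)_+.$$
Substitute the bounds on $x_i$ and use $\varphi_\ell\ge L$. ∎

The second lemma describes the lowest costs. Let $G(t)=F^{-1}(1-e^{-t})$, and let $\xi_1,\xi_2,\dots$ be independent exponential variables of mean 1.

**Lemma 4.** *Let $\ell=\ell_N\to L$, and put $t_N=-\ln(1-F(\ell))$ and $c_{(0)}=\ell$. The ordered costs under $F_\ell$ can be represented as*
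$$c_{(k)}=G\Big(t_N+\sum_{j\le k}\frac{\xi_j}{N-j+1}\Big).$$
*For fixed $k$, almost surely,*
$$N(c_{(k)}-c_{(k-1)})\to\xi_k/f_0,\qquad N\big(\varphi_\ell(c_{(k)})-\varphi_\ell(c_{(k-1)})\big)\to2\xi_k/f_0.$$
*For $N\ge2k$ both quantities are at most $C\xi_k$, so all their mixed moments converge.*

*Proof.* The formula is Rényi's representation of exponential order statistics [14], transformed by $G$. The derivative $G'(t)=e^{-t}/f(G(t))$ is bounded and Lipschitz, with $G'(0)=1/f_0$. The rest follows from the mean value theorem and dominated convergence. ∎

**Theorem 3.** *Every valid deterministic mechanism has loss at least*
$$\kappa\,\mathbb E[c_{(2)}-c_{(1)}]\sim\frac\kappa{f_0N}.$$
*The second price mechanism attains this bound asymptotically.*

*Proof.* Fix the other bids. By (2), agent $i$ is selected on an initial interval of costs, say with endpoint $t$. For $c<t$ we have $x_i(c)\ge(t/c)^\kappa\ge1+\kappa\ln(t/c)$. Since $\varphi f=(cF)'$, integration by parts gives
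$$\int_L^t\varphi x_if\,dc\ \ge\ \int_L^t(\varphi+\kappa F/f)f\,dc.$$
Summing over agents, the expected payment is at least the expectation of $\varphi+\kappa F/f$ at the selected cost. This function is nondecreasing, so the loss is at least
$$\kappa\,\mathbb E[(F/f)(c_{(1)})]=\kappa\,\mathbb E[\varphi(c_{(1)})-c_{(1)}]=\kappa\,\mathbb E[c_{(2)}-c_{(1)}].$$
The second price mechanism has loss $\mathbb E[\varphi(c_{(1)})((c_{(2)}/c_{(1)})^\kappa-1)]$. By lemma 4 and $\varphi(L)=L$, both expressions are asymptotic to $\kappa/(f_0N)$. ∎

**Theorem 4.** *The infimum of the loss over all valid mechanisms is $(K+o(1))/N^2$. The cascade attains it asymptotically.*

*Proof.* *Upper bound.* Let $N\ge\rho+3$ and $p_k=1-(L/c_{(k)})^\kappa$. For $k\le3$, the cascade passes over the $k$ cheapest agents with probability $p_1\cdots p_k$. Write $\varphi_k=\varphi(c_{(k)})$ in this calculation. By lemma 2, the loss is at most
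$$\mathbb E\big[p_1(\varphi_2-\varphi_1)+p_1p_2(\varphi_3-\varphi_2)+p_1p_2p_3(\varphi(H)-\varphi(L))\big].\tag{8}$$
We have $p_k\le\kappa(c_{(k)}-L)/L$, and lemma 4 gives $Np_1\to\kappa\xi_1/(Lf_0)$. So the first term is $(K+o(1))/N^2$ and the others are $O(N^{-3})$.

*Lower bound.* Let $\Psi(a_i,b_i)\ge0$ be the integral in (7) with $\ell=L$. Put $\delta=b-L$ and fix $\varepsilon\in(0,1)$.

If $a\ge L+\varepsilon\delta$, the first term of $\Psi(a,b)$ is at least $C\varepsilon^2\delta^2$. This is because $(a/c)^\kappa-1\ge\kappa(a-c)/H$ for $c\le a$.

Otherwise, the second term is at least its value at $a=L+\varepsilon\delta$. As $\delta\to0$, that value is
$$(1+o(1))\frac{2\kappa f_0}L\int_a^b(b-c)(c-a)\,dc=(1+o(1))\frac{\kappa f_0}{3L}(1-\varepsilon)^3\delta^3.$$

Since $\varepsilon$ is arbitrary,
$$\liminf_{\delta\to0}\ \delta^{-3}\inf_a\Psi(a,L+\delta)\ge\frac{\kappa f_0}{3L}.$$
Lemma 4, applied to $N-1$ agents, represents $b_i$ so that $N(b_i-L)\to\xi_1/f_0$. By Fatou's lemma and $\mathbb E\,\xi_1^3=6$, every valid mechanism has loss at least
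$$N\,\mathbb E\inf_a\Psi(a,b_i)\ge(1-o(1))\,N\cdot\frac{\kappa f_0}{3L}\cdot\frac6{(f_0N)^3}=\frac{K-o(1)}{N^2}.\qquad∎$$

The cascade's performance depends on knowing $L$. The next theorem gives the price of not knowing it. Its lower bound uses a two-distribution argument of the kind found in adaptive estimation [2].

**Theorem 5.** *(a) For every sequence $\ell_N\to L$, including $\ell_N=L$, the top-two lottery has loss at most $(K+o(1))(\ln N)/N^2$ under $F_{\ell_N}$.*

*(b) For every sequence of valid mechanisms on $[L,H]$, there is a sequence $\ell_N\to L$ such that the loss under $F_{\ell_N}$ is at least $(K-o(1))(\ln N)/N^2$.*

*Proof.* (a) Put $g=\ln(c_{(2)}/c_{(1)})$ and $D=-(\ln s)/\kappa$, so that $x_{(1)}=e^{\kappa(g-D)}$. The integrand of (5) is uniformly bounded. It equals
$$\varphi_\ell(c_{(1)})(x_{(1)}-1)_++\big(\varphi_\ell(c_{(2)})-\varphi_\ell(c_{(1)})\big)(1-x_{(1)})_+,$$
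which is at most
$$C(g-D)_++\kappa D\big(\varphi_\ell(c_{(2)})-\varphi_\ell(c_{(1)})\big).\tag{9}$$

By Chernoff's bound, outside an event of probability $o(N^{-3})$ we have
$$\xi_1,\xi_2\le N^{1/4},\qquad |\xi_3+\dots+\xi_{m+2}-m|\le m^{2/3}.$$
In that case the arguments of $G$ in lemma 4, for $k\le m+2$, lie within $O(N^{-1/2})$ of $t_N$. The function $(\ln G)'$ is Lipschitz, and $h_N=(\ln G)'(t_N)\to1/(Lf_0)$. Hence, for large $N$, the floor $1/2$ in $s$ is inactive and
$$g=\frac{h_N\xi_2}N\big(1+O(N^{-1/2})\big),\qquad D=\frac{h_N\ln N}N\big(1+O(N^{-1/6})\big).$$

It follows that $(g-D)_+\le(C/N)(\xi_2-\ln N+1)_+$, which has expectation $O(N^{-2})$. By lemma 4, the second term of (9) contributes at most
$$(1+o(1))\,\frac{\kappa\ln N}{Lf_0N}\cdot\frac2{f_0N}=(K+o(1))\frac{\ln N}{N^2}.$$

(b) If the loss under $F$ is at least $K(\ln N)/N^2$, take $\ell_N=L$. For the remaining large $N$, define $\ell=\ell_N$ by
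$$(1-F(\ell))^{N-1}=(\ln N)^2/N.$$
Then $\ell-L\sim(\ln N)/(f_0N)$. Let $\pi_i$ be the probability under $F_\ell$ that $a_i\ge L+1/N$, and let $\bar\pi$ be the average of the $\pi_i$.

We first apply (7) under $F$. With probability $(\ln N)^2/N$, all agents other than $i$ have costs above $\ell$. Conditional on this, their costs are independent draws from $F_\ell$. If also $a_i\ge L+1/N$, the first term of the integral is at least $C/N^2$. Therefore
$$\frac{K\ln N}{N^2}\ge N\bar\pi\cdot\frac{(\ln N)^2}N\cdot\frac C{N^2},$$
and so $\bar\pi\to0$.

We next apply (7) under $F_\ell$. If $a_i<L+1/N$, then every $c\ge\ell$ satisfies
$$1-(a_i/c)^\kappa\ge1-\Big(\frac{L+1/N}\ell\Big)^\kappa\sim\frac{\kappa\ln N}{Lf_0N}.\tag{10}$$
Let $J_i=\int_\ell^{b_i}(\varphi_\ell(b_i)-\varphi_\ell(c))f_\ell(c)\,dc$. Lemma 4 gives
$$\sum_i\mathbb EJ_i=\mathbb E\big[\varphi_\ell(c_{(2)})-\varphi_\ell(c_{(1)})\big]\sim\frac2{f_0N}.\tag{11}$$
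Also $J_i\le C(b_i-\ell)^2$, so $\mathbb EJ_i^2=O(N^{-4})$. By Cauchy–Schwarz, the events $a_i\ge L+1/N$ contribute at most
$$CN^{-2}\sum_i\sqrt{\pi_i}\le C\sqrt{\bar\pi}/N=o(1/N)$$
to (11). Discarding them and multiplying (10) by (11) proves the bound. ∎

Finally, call a mechanism *Bayesian valid* if conditions 1 and 2 of section 2 are required only on average over the other agents' truthful bids.

**Theorem 6.** *Every Bayesian valid mechanism has nonnegative loss. Zero loss is attainable if and only if*
$$(N-1)\,cf(c)\ge\kappa(1-F(c))\qquad\text{for all }c\in[L,H].\tag{12}$$
*In particular, it is attainable for all large $N$.*

*Proof.* Average over the other costs in the proofs of lemmas 1 and 2. Then (4) still characterises truthfulness, and (5) still bounds the loss.

Since $\varphi$ is positive and strictly increasing, (5) is nonnegative. It vanishes only if, almost surely, the cheapest agent has $x_i=1$ and the others have zero. The average supply at cost $c$ must then be $q(c)=(1-F(c))^{N-1}$ almost everywhere. By (4) and continuity, $c^\kappa q(c)$ must be nonincreasing, which is (12).

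Conversely, suppose (12) holds. Select the lowest bid $c$, and set $\alpha=c$ and $\beta=c+q(c)^{-1}\int_c^Hq$, with $\beta=H$ when $c=H$. The precision is 1 and the average utility is $\int_c^Hq$. So (4) holds and the loss is zero. ∎

### 4.3 Other Costs and Scoring Rules

The orders of loss above do not depend on linearity. Suppose that costs are $c_ik(\theta)$, for a known increasing $k$ with $k(1)=1$. Write $\Theta(c/\alpha)$ for the value of $k(\theta)$ that the agent chooses, and let $x_i$ be its expected supply of $k(\theta)$. Assume that
$$0<\kappa_-\le-t\Theta'(t)/\Theta(t)\le\kappa_+<\infty\qquad\text{for all }t>0.$$

Let $x(t;\hat c)$ be the expected supply of an agent with cost $t$ who bids $\hat c$. Truthfulness now reads
$$\int_c^{\hat c}x(t;\hat c)\,dt\le U(c)-U(\hat c)\le\int_c^{\hat c}x(t;c)\,dt\qquad\text{for }c<\hat c.$$
For $c\le t\le\hat c$ we have $x(t;\hat c)\ge x(\hat c)(\hat c/t)^{\kappa_-}$ and $x(t;c)\le x(c)(c/t)^{\kappa_-}$. So (4), and hence lemma 1(a), holds with $\kappa_-$.

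Conversely, (2) with $\kappa_+$ gives
$$x(t;\hat c)\le x(\hat c)(\hat c/t)^{\kappa_+}\le x(t)\le x(c)(c/t)^{\kappa_+}\le x(t;c).$$
So lemma 1(b) holds with $\kappa_+$, once $\alpha$ solves $\Theta(c_i/\alpha)=X$ and $\beta$ gives utility $\int_{c_i}^Hx_i$.

Thus our lower bounds and necessary conditions hold with $\kappa_-$, and our constructions hold with $\kappa_+$. For a rule satisfying (1) and costs $c_i\theta^p$ with $p\ge1$, both exponents equal $p/(p-1+1/\kappa)$, so all the results remain sharp.

## 5 NUMERICAL EVALUATION

We apply the results to the scenario simulated in [12], where linear costs are uniform on $[1,2]$. Table 1 follows from the theorems and involves no simulation.

For $N=20$, theorem 3 bounds the deterministic loss below by $\kappa/21$. For the cascade we use (8), with $\varphi(c)=2c-1$ and $p_k\le\kappa(c_{(k)}-1)$. The moments of uniform spacings then give the upper bound
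$$\frac{2\kappa}{(N+1)(N+2)}+\frac{6\kappa^2+30\kappa^3}{(N+1)(N+2)(N+3)}.$$

**Table 1.** The three scoring rules with costs uniform on $[1,2]$.

| Scoring rule | Quadratic | Spherical | Logarithmic |
|---|---|---|---|
| Agents needed for an exact mechanism | 4 | 3 | 2 |
| Agents needed for zero Bayesian loss | 3 | 3 | 2 |
| Asymptotic loss, second price | $2/N$ | $4/(3N)$ | $1/N$ |
| Asymptotic loss, cascade | $4/N^2$ | $8/(3N^2)$ | $2/N^2$ |
| Any deterministic mechanism, $N=20$ | $\ge0.095$ | $\ge0.063$ | $\ge0.047$ |
| Cascade, $N=20$ | $\le0.034$ | $\le0.014$ | $\le0.008$ |

With twenty agents, the choice of first stage already matters more than the choice among these rules. The cascade with the quadratic rule, which was the most expensive rule in [12], costs less than any deterministic mechanism with the logarithmic rule.

## 6 CONCLUSIONS

For a fixed scoring rule and linear costs, excess precision is unavoidable in deterministic dominant strategy mechanisms. A lottery can remove it exactly when $N\ge(H/L)^\kappa$. For smooth regular distributions, we found the asymptotically optimal loss with and without randomisation, and with and without knowledge of the lowest cost.

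Two questions remain open. The first is to find the optimal randomised mechanism for a given finite $N$, since the cascade is proved optimal only as $N$ grows. The second is how much randomisation helps when the shape of an agent's cost function is private as well as its scale.
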